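\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newcommand{\ini}{\mathfrak{i}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ptr}{p_{\mathrm{t}}}
\newcommand{\pin}{p_{\mathrm{i}}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}

\begin{document}

\title{Cores of random Kripke structures: a short proof of Lopuha\"a-Zwakenberg's 0-1 and convergence laws}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Cores of random Kripke structures}
\institute{}
\maketitle

\begin{abstract}
Lopuha\"a-Zwakenberg models large transition systems by random Kripke structures on $n$ states, with transition probability $c\log n/n$. He shows that LTL obeys a 0-1 law if there are polynomially many initial states, and a convergence law if there is only one. He obtains the same laws for CTL when $c$ exceeds the reciprocal of the smallest label probability.

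We derive these laws, with the accompanying algorithms and complexity bounds, from one union bound. It concerns the \emph{core}: the largest set of states in which every state has a successor of every label. With high probability the core contains almost all states, which settles LTL. Under the condition above it contains all states, which settles CTL. The argument needs no lassos, matchings or connectivity thresholds, and its LTL part works for every $c>0$.
\end{abstract}

\section{Introduction}

\subsubsection{Model checking.}
A model checker decides whether a transition system satisfies a temporal formula. The system is commonly a \emph{Kripke structure} (KS), a directed graph with initial states in which each state is labeled by a subset of a finite set $A$ of atomic propositions. The formula commonly belongs to Linear Temporal Logic (LTL) or Computation Tree Logic (CTL) \cite{BK}.

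\medskip\noindent\textbf{Random graphs.}
To describe the large KSs met in practice, Lopuha\"a-Zwakenberg \cite{LZ} introduced a random KS $\K$ on $n$ states. Transitions, initial states and atomic propositions $a\in A$ appear with the respective probabilities
\[
\ptr=\tfrac{c\log n}{n},\qquad \pin=n^{-r},\qquad p_a,
\]
for constants $c>1$, $r\in[0,1)$ and $p_a\in(0,1)$. A variant $\K^1$ has exactly one initial state.

\medskip\noindent\textbf{0-1 laws.}
A logic obeys a \emph{convergence law} if the probability of each formula has a limit as $n\to\infty$, and a \emph{0-1 law} if all these limits are $0$ or $1$. The main theorem of \cite{LZ} gives a 0-1 law on $\K$ and a convergence law on $\K^1$, for LTL and, when $c$ is large enough, for CTL. The limits are the same as in dense random KSs, but the proof is much more involved than in the dense case.

\medskip\noindent\textbf{Question.}
\emph{Does one elementary property of $\K$ account for all these laws?}

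\medskip\noindent\textbf{Existing work.}
For constant transition probability, Halpern and Kapron \cite{HK} studied 0-1 laws for basic modal logic, and Dong, Lopuha\"a-Zwakenberg and Stoelinga \cite{DLS} treated LTL and CTL. As explained in \cite{LZ}, the latter work rests on extension axioms, which fail in $\K$.

For the sparse model, the only proof we know of is that of \cite{LZ}. For LTL it first reduces to a lasso-shaped counterexample $uv^\omega$ by \cite{VW}. It then applies Hall's theorem repeatedly to find linearly many walks with prescribed labels. It compares an auxiliary graph built from these walks with an Erd\H{o}s--R\'enyi digraph, invokes the threshold for strong connectivity \cite{GP}, and finally connects the initial state to the resulting component. For CTL it applies the connectivity threshold again, to subgraphs defined by propositional formulas.

Our tool comes from elsewhere. Repeatedly deleting deficient vertices is the standard way to find the $k$-core of a graph or digraph \cite{JL,PP}. Alon and Kahale \cite{AK} used a version with colour classes for planted colourings, and bounded the number of deletions by examining the first vertices deleted. We adapt that technique to labels and successors.

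\subsubsection{Contributions.}
We give a short proof of \cite[Theorem~1]{LZ}, with the same explicit limits. Write $\varrho$ for the smallest probability of a label $S\subseteq A$.

\begin{theorem}[Theorems \ref{thm:ltl}, \ref{thm:ltlone}, \ref{thm:ctl} and Corollary \ref{cor:comp} summarized]
Let $A$ be finite and nonempty, and let $\vec p\in(0,1)^A$, $r\in[0,1)$ and $c>0$.
\begin{enumerate}
\item LTL obeys a 0-1 law on $\K$ and a convergence law on $\K^1$. In both models the limit can be found with at most $2^{|A|}$ tautology tests. Deciding whether it equals $1$ is PSPACE-complete, so computing it is NP-hard.
\item If $c>1/\varrho$, then CTL obeys a 0-1 law on $\K$ and a convergence law on $\K^1$. In both models the limit for a formula $\psi$ can then be computed in $\mathcal O(2^{|A|}|\psi|)$ steps.
\end{enumerate}
\end{theorem}

The simplification comes from not searching for any particular counterexample. We look instead for one set of states, the core, inside which every label is available at every step. From a state of the core, any infinite word that begins with its label can be followed letter by letter. The path never has to be steered back to an earlier state, so neither periodicity nor connectivity plays a role.

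A single inequality, \eqref{eq:main} below, bounds the probability that the core misses $m$ states. Taking $m$ linear in $n$ gives the laws for LTL, and taking $m=1$ gives those for CTL. The only outside result needed for the laws is the weak law of large numbers. As in \cite{LZ}, the complexity statement for LTL also uses the known complexity of tautology checking. The algorithms are those of \cite{DLS,LZ}; what is new is the proof that they are correct. Every proof is given in full in the text.

\section{Kripke structures}\label{sec:ks}

Throughout, $A$ is a finite nonempty set, and its subsets are called \emph{labels}.

\begin{definition}
A \emph{Kripke structure} $K=(V,E,I,\ell)$ consists of a finite set $V$ of states, a set $E\subseteq V\times V$ of transitions, a set $I\subseteq V$ of initial states and a labeling $\ell\colon V\to2^A$. The set $I$ and all successor sets $N(x)=\{y\mid (x,y)\in E\}$ must be nonempty.
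\end{definition}

We write $V_S=\ell^{-1}(S)$ for the set of states with label $S$. A \emph{path} from $x$ is an infinite sequence $\pi_0\pi_1\cdots$ with $\pi_0=x$ and $\pi_{i+1}\in N(\pi_i)$; states may repeat. Its \emph{trace} is the word $\ell(\pi_0)\ell(\pi_1)\cdots\in(2^A)^\omega$.

\begin{definition}
A set $W\subseteq V$ is \emph{full} if $N(x)\cap W\cap V_S\neq\varnothing$ for every $x\in W$ and every label $S$. The \emph{core} $C$ of $K$ is the union of all full sets.
\end{definition}

A union of full sets is full, so $C$ is the largest full set. It may be empty, and it does not depend on $I$.

\begin{lemma}\label{lem:trace}
If $x\in C$, then the traces of the paths from $x$ are exactly the words $w\in(2^A)^\omega$ with $w_0=\ell(x)$.
\end{lemma}

\begin{proof}
Every trace from $x$ begins with $\ell(x)$. Conversely, given such a $w$, put $\pi_0=x$ and use fullness to choose $\pi_{i+1}\in N(\pi_i)\cap C\cap V_{w_{i+1}}$ for $i=0,1,\dots$ \qed
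\end{proof}

\begin{example}\label{ex:complete}
The \emph{complete KS} has $V=I=2^A$, $E=V\times V$ and $\ell(S)=S$. Its core is $V$, and every word is the trace of one of its paths.
\end{example}

\section{Random Kripke structures}\label{sec:random}

Fix $\vec p\in(0,1)^A$, $r\in[0,1)$ and $c>0$. Logarithms are natural, $n$ is assumed large, and \emph{a.a.s.} means with probability tending to $1$ as $n\to\infty$.

\begin{definition}[\cite{LZ}]
Let $V=\{1,\dots,n\}$. Independently, put each pair of $V\times V$ in $E$ with probability $\ptr=c\log n/n$, each state in $I$ with probability $\pin=n^{-r}$, and each $a\in A$ in each $\ell(x)$ with probability $p_a$. Conditioning the result on being a KS gives $\K$. Conditioning further on $|I|=1$ gives $\K^1$, whose initial state is called $\ini$.
\end{definition}

The conditioning constrains each of the independent sets $I,N(1),\dots,N(n)$ separately. Hence in both models \emph{these sets and the labels $\ell(1),\dots,\ell(n)$ remain mutually independent}, and $(E,\ell)$ has the same distribution in both. In $\K^1$ the state $\ini$ is uniform on $V$. (For $r=0$ the event $|I|=1$ is null, and we take this description as the definition of $\K^1$.) Each state, and therefore also $\ini$, has label $S$ with probability
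\[
\varrho_S=\prod_{a\in S}p_a\prod_{a\in A\setminus S}(1-p_a).
\]
We put $\varrho=\min_S\varrho_S>0$.

Suppose $R\subseteq V$ contains each state independently with probability $p>0$, and is then conditioned on being nonempty. For every fixed $U\subseteq V$,
\begin{equation}\label{eq:miss}
\PP(R\cap U=\varnothing)=(1-p)^{|U|}\cdot\frac{1-(1-p)^{n-|U|}}{1-(1-p)^n}\le e^{-p|U|}.
\end{equation}
This applies to each $N(x)$ with $p=\ptr$, and to the set $I$ of $\K$ with $p=\pin$.

\begin{theorem}\label{thm:core}
The core $C$ of $\K$ or of $\K^1$ has the following properties.
\begin{enumerate}
\item For every $\varepsilon>0$, a.a.s. $|V\setminus C|<\varepsilon n$.
\item If $c>1/\varrho$, then a.a.s. $C=V$.
\end{enumerate}
\end{theorem}

\begin{proof}
We may assume $\varepsilon<\varrho/2$. By the law of large numbers, a.a.s. $|V_S|\ge(\varrho-\varepsilon)n$ for all $S$. Condition on any labeling $\ell$ with this property, and let $m$ be an integer with $1\le m\le\varepsilon n$.

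Suppose that $|V\setminus C|\ge m$. Then no set of more than $n-m$ states is full. Starting from $V$, we can therefore delete $m$ states one at a time, each of which lacks a successor of some label among the states present just before its deletion. Let $B$ be the set of deleted states. The states outside $B$ were present throughout, so
\begin{equation}\tag{$*$}\label{eq:witness}
\text{each $x\in B$ has a label $S$ such that } N(x)\cap(V_S\setminus B)=\varnothing,
\end{equation}
where $S$ ranges over all of $2^A$ and may depend on $x$.

Now fix any $B\subseteq V$ of size $m$. Every set $V_S\setminus B$ has at least $(\varrho-2\varepsilon)n$ elements. By \eqref{eq:miss}, a given $x\in B$ meets the condition in \eqref{eq:witness} with probability at most
\[
q:=2^{|A|}e^{-(\varrho-2\varepsilon)n\ptr}=2^{|A|}n^{-c(\varrho-2\varepsilon)}.
\]
The condition on $x$ involves only $N(x)$, so these $m$ events are independent. Summing over $B$ gives
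\begin{equation}\label{eq:main}
\PP\big(|V\setminus C|\ge m\;\big|\;\ell\big)\le\binom nm q^m .
\end{equation}

For part 1, take $m=\lfloor\varepsilon n\rfloor$. Since $q\to0$, the bound is eventually at most $(2q^{\varepsilon/2})^n$, which tends to $0$. For part 2, choose $\varepsilon$ so small that $c(\varrho-2\varepsilon)>1$, and take $m=1$. The bound is then $nq$, which tends to $0$. \qed
\end{proof}

\begin{corollary}\label{cor:init}
In $\K^1$, a.a.s. $\ini\in C$. In $\K$, a.a.s. $I\cap C$ contains a state of every label.
\end{corollary}

\begin{proof}
The core is determined by $(E,\ell)$, which is independent of $I$. In $\K^1$, Theorem~\ref{thm:core} thus gives $\PP(\ini\notin C)\le\varepsilon+o(1)$ for every $\varepsilon>0$. In $\K$, Theorem~\ref{thm:core} and the law of large numbers show that a.a.s. $|C\cap V_S|\ge\varrho n/2$ for all $S$. By \eqref{eq:miss}, $I$ then misses one of these sets with probability at most $2^{|A|}e^{-\varrho n\pin/2}$. This tends to $0$, because $n\pin=n^{1-r}\to\infty$. \qed
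\end{proof}

\begin{remark}
Both uses of \eqref{eq:main} have relatives in \cite{LZ}. The case $m=1$ is essentially the first moment computation made there for $\mathsf{EX}a$. The linear case resembles the estimate in its appendix that any two sets of linear size are joined by a transition. There that estimate is the input to the matching argument, whereas here it is applied directly to the deleted states.
\end{remark}

\section{Behaviour under LTL}\label{sec:ltl}

\subsection{Syntax and semantics}

LTL formulas are generated by
\[
\varphi::=a\mid\neg\varphi\mid\varphi\wedge\varphi\mid\mathsf X\varphi\mid\mathsf F\varphi\mid\mathsf G\varphi\mid\varphi\mathsf U\varphi\qquad(a\in A),
\]
and have their usual meaning on words $w\in(2^A)^\omega$ \cite{BK}. A path satisfies $\varphi$ if its trace does, and $K\models\varphi$ means that all paths from initial states satisfy $\varphi$. The limit laws use nothing else about the semantics. Define
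\[
\cT_\varphi=\{S\in2^A\mid w\models\varphi\text{ for every word $w$ with }w_0=S\}.
\]
We call $\varphi$ a \emph{tautology} if all words satisfy it, that is, if $\cT_\varphi=2^A$. By Example~\ref{ex:complete}, this is the same as holding on all paths of all KSs, which is the definition in \cite{LZ}. Note that $S\in\cT_\varphi$ if and only if $\alpha_S\to\varphi$ is a tautology, where $\alpha_S=\bigwedge_{a\in S}a\wedge\bigwedge_{a\in A\setminus S}\neg a$.

The next result is used only in Section~\ref{ssec:comp}.

\begin{theorem}[\cite{SC,DS}]\label{thm:sc}
Deciding whether an LTL formula is a tautology is PSPACE-complete. This remains true for formulas in a single atomic proposition.
\end{theorem}

\subsection{0-1 laws}

By Lemma~\ref{lem:trace}, for every state $x$ in the core of a KS we have
\begin{equation}\label{eq:ltl}
\text{all paths from $x$ satisfy }\varphi\quad\Longleftrightarrow\quad\ell(x)\in\cT_\varphi .
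\end{equation}

\begin{theorem}[0-1 law for LTL]\label{thm:ltl}
For every LTL formula $\varphi$, the probability $\PP(\K\models\varphi)$ equals $1$ if $\varphi$ is a tautology, and tends to $0$ if it is not.
\end{theorem}

\begin{proof}
A tautology holds in every KS. If $\varphi$ is not one, pick $S\notin\cT_\varphi$. By Corollary~\ref{cor:init}, a.a.s. some $x\in I\cap C$ has label $S$, and then $\K\not\models\varphi$ by \eqref{eq:ltl}. \qed
\end{proof}

\begin{theorem}[Convergence law for LTL]\label{thm:ltlone}
For every LTL formula $\varphi$,
\[
\lim_{n\to\infty}\PP(\K^1\models\varphi)=\sum_{S\in\cT_\varphi}\varrho_S .
\]
\end{theorem}

\begin{proof}
By Corollary~\ref{cor:init}, a.a.s. $\ini\in C$. In that case \eqref{eq:ltl} says that $\K^1\models\varphi$ if and only if $\ell(\ini)\in\cT_\varphi$. The latter event has probability $\sum_{S\in\cT_\varphi}\varrho_S$. \qed
\end{proof}

\begin{remark}\label{rem:general}
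These proofs use $\ptr$ and $\pin$ only through $n\ptr\to\infty$, which gives $q\to0$, and $n\pin\to\infty$. Both theorems therefore hold for all such sequences of probabilities, with the model still conditioned on being a KS. Moreover, the event in Corollary~\ref{cor:init} does not depend on $\varphi$. Thus a.a.s. $\K$ violates all non-tautologies simultaneously.
\end{remark}

\subsection{Computing limit behaviour}\label{ssec:comp}

\begin{corollary}\label{cor:comp}
The limit probability of an LTL formula can be found with one tautology test for $\K$, and with $2^{|A|}$ tests for $\K^1$. In both models, deciding whether the limit equals $1$ is PSPACE-complete. In particular, computing it is NP-hard.
\end{corollary}

\begin{proof}
For $\K$, test $\varphi$ itself. For $\K^1$, test $\alpha_S\to\varphi$ for each $S$, and add up the $\varrho_S$ of the labels that pass. The $\varrho_S$ are positive and sum to $1$. So in either model the limit is $1$ exactly when $\varphi$ is a tautology, and Theorem~\ref{thm:sc} applies. \qed
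\end{proof}

\section{CTL}\label{sec:ctl}

\subsection{Syntax and semantics}

CTL formulas are evaluated at states. They are generated by
\[
\psi::=\top\mid a\mid\neg\psi\mid\psi\wedge\psi\mid\mathsf{EX}\psi\mid\mathsf E(\psi\mathsf U\psi)\mid\mathsf A(\psi\mathsf U\psi).
\]
A state $x$ satisfies $a$ if $a\in\ell(x)$, and it satisfies $\mathsf{EX}\psi$ if some successor satisfies $\psi$. A path satisfies $\psi\mathsf U\psi'$ if $\psi'$ holds at some position and $\psi$ holds at all earlier ones. The quantifiers $\mathsf E$ and $\mathsf A$ ask this of some path from $x$ and of every path from $x$, respectively. We write $K\models\psi$ if $K,x\models\psi$ for all $x\in I$.

The remaining operators are expressed by the standard equivalences
\begin{gather*}
\mathsf{AX}\psi\equiv\neg\mathsf{EX}\neg\psi,\qquad
\mathsf{EF}\psi\equiv\mathsf E(\top\mathsf U\psi),\qquad
\mathsf{AF}\psi\equiv\mathsf A(\top\mathsf U\psi),\\
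\mathsf{EG}\psi\equiv\neg\mathsf{AF}\neg\psi,\qquad
\mathsf{AG}\psi\equiv\neg\mathsf{EF}\neg\psi .
\end{gather*}
Expanding them increases the length $|\psi|$ by at most a constant factor.

\subsection{0-1 laws}

To each formula $\psi$ we attach a set of labels $\cS_\psi\subseteq2^A$. The recursion is the elimination procedure of \cite{DLS,LZ}, written in terms of sets:
\begin{gather*}
\cS_\top=2^A,\qquad \cS_a=\{S\mid a\in S\},\qquad \cS_{\neg\psi}=2^A\setminus\cS_\psi,\\
\cS_{\psi\wedge\psi'}=\cS_\psi\cap\cS_{\psi'},\qquad \cS_{\mathsf A(\psi\mathsf U\psi')}=\cS_{\psi'},\\
\cS_{\mathsf{EX}\psi}=\begin{cases}2^A&\text{if }\cS_\psi\ne\varnothing,\\ \varnothing&\text{otherwise,}\end{cases}\qquad
\cS_{\mathsf E(\psi\mathsf U\psi')}=\begin{cases}\cS_\psi\cup\cS_{\psi'}&\text{if }\cS_{\psi'}\ne\varnothing,\\ \varnothing&\text{otherwise.}\end{cases}
\end{gather*}

\begin{theorem}\label{thm:ctl}
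Let $c>1/\varrho=\max_S\varrho_S^{-1}$. For every CTL formula $\psi$,
\[
\lim_{n\to\infty}\PP(\K\models\psi)=\begin{cases}1&\text{if }\cS_\psi=2^A,\\0&\text{otherwise,}\end{cases}
\qquad
\lim_{n\to\infty}\PP(\K^1\models\psi)=\sum_{S\in\cS_\psi}\varrho_S .
\]
Both limits can be computed in $\mathcal O(2^{|A|}|\psi|)$ steps, counting an arithmetic operation as one step.
\end{theorem}

\subsection{Proving Theorem \ref{thm:ctl}}

In view of Theorem~\ref{thm:core}, only a deterministic statement is still needed.

\begin{lemma}\label{lem:ctl}
Let $K$ be a KS with $C=V$. For every CTL formula $\psi$ and every state $x$, we have $K,x\models\psi$ if and only if $\ell(x)\in\cS_\psi$.
\end{lemma}

\begin{proof}
We use induction on the formula. The atomic and Boolean cases are immediate. The case $\mathsf{EX}\psi$ holds because every label occurs among the successors of $x$.

Consider $\mathsf A(\psi\mathsf U\psi')$. If $\ell(x)\in\cS_{\psi'}$, then $x$ satisfies $\psi'$, so every path from $x$ satisfies $\psi\mathsf U\psi'$. Otherwise Lemma~\ref{lem:trace} gives a path from $x$ with constant trace $\ell(x)^\omega$, and $\psi'$ holds nowhere on it.

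Consider $\mathsf E(\psi\mathsf U\psi')$. If some path from $x$ satisfies $\psi\mathsf U\psi'$, then $\cS_{\psi'}\neq\varnothing$ and $\ell(x)\in\cS_\psi\cup\cS_{\psi'}$. Conversely, assume these two conditions. By the first, there is a path from $x$ whose second state has its label in $\cS_{\psi'}$. By the second, this path satisfies $\psi\mathsf U\psi'$. \qed
\end{proof}

\begin{proof}[of Theorem \ref{thm:ctl}]
By Theorem~\ref{thm:core}, a.a.s. $C=V$. In that case Lemma~\ref{lem:ctl} shows that the structure satisfies $\psi$ if and only if $\ell(I)\subseteq\cS_\psi$. In $\K$, a.a.s. $\ell(I)=2^A$ by Corollary~\ref{cor:init}. In $\K^1$, we have $\ell(I)=\{S\}$ with probability $\varrho_S$. This gives both limits.

To compute them, store sets of labels as bit vectors of length $2^{|A|}$. Each of the $\mathcal O(|\psi|)$ steps of the recursion then costs $\mathcal O(2^{|A|})$. Tabulating all $\varrho_S$, one atomic proposition at a time, and forming the final sum takes $\mathcal O(2^{|A|})$ arithmetic operations. \qed
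\end{proof}

\begin{remark}
The condition $C=V$ says that $\ell$ is a bisimulation onto the complete KS of Example~\ref{ex:complete}, if initial states are ignored. Lemma~\ref{lem:ctl} can therefore also be read as an instance of the bisimulation invariance of CTL \cite{BCG}. For basic modal logic in the dense model, the observation that every state has successors of all labels is already used in \cite{HK}.
\end{remark}

\section{Conclusion}

The limit laws of \cite{LZ} reduce to the size of the core, which is controlled by the single estimate \eqref{eq:main}. This also explains why the two logics need different hypotheses. An LTL formula is refuted by one path, and that path can stay inside the core, so a core containing almost all states suffices. A CTL formula can detect states outside the core: for instance, $\mathsf{AG}\,\mathsf{EX}a$ fails as soon as one reachable state has no successor satisfying $a$. The condition $c>1/\varrho$ ensures that a.a.s. the core misses no state. The behaviour of CTL for $c\le1/\varrho$ is left open in \cite{LZ}, and we do not settle it here.

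\end{document}
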